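\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\NP}{\mathrm{OPT}_{\mathrm{np}}}
\newcommand{\PR}{\mathrm{OPT}_{\mathrm{p}}}

\allowdisplaybreaks
\begin{document}

\title{The Exact Heavy Traffic Price of Non-Preemption in Markovian Cloud Clusters with a Single Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Virtual machines are rarely preempted, but the known heavy traffic optimal algorithms for packing them into servers rely on preemption. We determine what can be achieved without it. Jobs of finitely many types arrive as Poisson processes, have unknown exponential durations, and share servers under general packing constraints. The load approaches the relative interior of a facet of the capacity region on which every type is saturated. Jobs either wait in central queues or, if the servers are identical, may be required to be routed on arrival. For a fixed cluster, we find the exact heavy traffic limit of the least linear holding cost, and hence of the least mean response time, over all non-preemptive policies. We characterize the loads at which it equals the preemptive limit. It is strictly larger whenever the limiting mean number of jobs in service is not an integer, and the ratio can be arbitrarily large. The optimal workload has a gamma limit law. In contrast, for $M$ identical servers with central queues, we give a non-preemptive algorithm that asymptotically attains the optimal preemptive waiting cost as $M\to\infty$, whenever the spare capacity is $o(\sqrt M)$.
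\end{abstract}

\section{Introduction}\label{sec:intro}

An infrastructure cloud rents out virtual machines, which we call jobs. A job reserves fixed amounts of processor, memory and storage on one physical server, and jobs that do not fit have to wait. Suspending a job means saving and restoring its state, so providers avoid it. A basic question is therefore how small the delay can be made if a job, once started, is never interrupted.

With preemption, much is known when the load is within a small distance $\epsilon$ of a facet of the capacity region. Stolyar \cite{Sto04} proved that MaxWeight asymptotically minimizes the workload of a generalized switch. Maguluri, Srikant and Ying introduced a model of a cluster with routing and packing \cite{MSY12}. In \cite{MSY14}, the starting point of this paper, they used the drift method of \cite{ES12} to study the heavy traffic optimality of join-the-shortest-queue routing with preemptive MaxWeight scheduling. Preemptive policies that optimize holding costs or response times in heavy traffic were developed in \cite{Meyn09,GSHS22,XSRG26}.

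Without preemption, throughput optimal algorithms are known \cite{MS14,Gha16,PG17}. Mean response time has been bounded for Markovian service rate policies \cite{CGB25}, and approximated for Quickswap policies when each job needs either one core or all of them \cite{Quick25}. These works analyze particular policies. To our knowledge, the best heavy traffic performance over all non-preemptive policies has not been identified, and neither have the cases in which it matches the preemptive one.

The obstacle is that a server running small jobs cannot start a large job until several of them have left, and it wastes capacity in the meantime. The cluster can afford this only about once every $1/\epsilon$ time units. The individual queues then swing on the same scale as their sum, so one cannot rely on state-space collapse. Moreover, the cost of a reconfiguration is not a parameter of the model. It depends on which jobs finish first, and the scheduler may change its target, or give up, after every departure.

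We work in continuous time with Poisson arrivals and unknown exponential durations, as in \cite{CGB25,Quick25}, rather than in the slotted model with known sizes of \cite{MSY14}. We assume a single bottleneck at which all types are saturated. Queues are central, or the servers are identical and jobs are routed on arrival. We obtain three results.
\begin{enumerate}
\item For every linear holding cost, the optimal non-preemptive cost is $(\gamma+o(1))/\epsilon$, where $\gamma$ is given by a variational formula and a scalar differential equation (Section \ref{sec:fixed}). For the workload criterion of \cite{MSY14}, the preemptive constant $\zeta/2$ becomes $\zeta/2+\kappa$, and the limit law is gamma.
\item We characterize the loads at which preemption gives no advantage, and we compute $\kappa$ in closed form for one-or-all jobs (Section \ref{sec:price}). Unless the bottleneck weighs all types equally, \emph{no} non-preemptive policy attains the preemptive limit at almost any load.
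\item For $M\to\infty$ identical servers with central queues, a simple non-preemptive algorithm attains the preemptive waiting cost to first order (Section \ref{sec:large}). This holds for all $0<\epsilon=o(\sqrt M)$, that is, in every regime heavier than that of Halfin and Whitt \cite{HW81}.
\end{enumerate}

The proof of the first result has three steps.
\begin{enumerate}
\item[(1)] \emph{Lower bound:} We describe the constraint of non-preemption by a polyhedron of \emph{potentials} on the configurations. Adding a potential to the usual Lyapunov function gives a bound for all policies. This is a perturbed test function in the sense of \cite{Eva89}.
\item[(2)] \emph{From potentials to plans:} In place of state-space collapse, we show that the best such bound is nearly met by a finite decision tree. The device of smoothing a value function to obtain a dual certificate comes from control theory \cite{FV89,Kry00}.
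\item[(3)] \emph{Upper bound:} We run these trees in frames whose length is proportional to the workload, and bound the drift over a frame.
\end{enumerate}

The closest earlier ideas concern one server with exogenous setup times. Bessel and gamma limits for given polling disciplines appear in \cite{CPR98,vdM07}. In \cite{RW98,MRW00}, an averaging principle is used to approximate the control of such a server by a one-dimensional diffusion control problem. Our differential equation is of that kind. Here the setups are created and steered by the policy on many servers, and we prove matching bounds for the queueing system itself. For large systems, \cite{HW22} gives waiting time bounds of the right order for one large pool of cores, and \cite{SZ15} minimizes the number of occupied servers when there is no queueing. Section \ref{sec:large} uses periodic review with safety stocks, in the spirit of \cite{Har98}.

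\subsection*{Note on Notation}
We write $\ip{\cdot}{\cdot}$ for the dot product, $|\cdot|$ for the $\ell_1$ norm, $\|\cdot\|_k$ for the $L^k$ norm of a random variable, and $\cI(\cdot)$ for an indicator. The letter $C$ denotes a positive constant that may change from line to line. A vector indexed by job types is also treated as a vector indexed by queues, each queue receiving the entry of its type.

\section{System Model}\label{sec:model}

There are $M$ servers and $J$ job types. Type $j$ jobs arrive as a Poisson process of rate $\lambda_j$ and have exponential durations of rate $\mu_j$, all independent. The configuration $s^m=(s^m_j)_j$ of server $m$ counts the jobs in service there. It must lie in a finite set $\cS_m\subset\mathbb Z_+^J$ that is closed under removal of jobs. Any collection of resource constraints gives such a set. Every type fits on some server. Let $\cS=\prod_m\cS_m$, let $e_j^m$ be the unit vectors, and put $\bar s=\sum_m s^m$ for $s\in\cS$. The capacity region is the convex hull of $\{\bar s:s\in\cS\}$.

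We treat two architectures together.
\begin{itemize}
\item \emph{Central queues.} There is one queue per type, from which every server may draw. The servers need not be identical.
\item \emph{Routing on arrival}, as in \cite{MSY14}. The servers are identical and there is one queue per pair $(j,m)$. An arriving job is assigned to a server at once and for good.
\end{itemize}
A \emph{policy} routes arrivals and admits waiting jobs into service. It may idle, randomize and use the entire past, but it does not see remaining durations. A \emph{preemptive} policy may also return a job in service to its queue.

Let $q_i$ be the number of jobs that belong to queue $i$, waiting or in service, divided by $\mu_i$. This is the expected backlog of the queue. Fix $h\in\R^J$ with positive entries. The system starts empty, and the cost of a policy is
\[
\limsup_{t\to\infty}\frac1t\,\E\int_0^t\ip{h}{q(u)}\,du .
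\]
Let $\NP$ and $\PR$ be the infima over non-preemptive and preemptive policies. For $h=\mu$ the cost is the mean number of jobs, which is proportional to the mean response time by Little's law. A \emph{steady-state law} of a policy with finite cost is any weak limit point $\pi$ of the time-averaged laws of $(q,s)$. We write $\pi[\cdot]$ for expectation under it.

\emph{Heavy traffic assumption.} Fix a facet $\ip{c}{\cdot}=b$ of the capacity region with $c_j>0$ for all $j$, and a point $\rho$ in its relative interior (so $\rho_j>0$). The loads $\rho^{(\epsilon)}_j=\lambda_j/\mu_j$ satisfy
\[
\epsilon=b-\ip{c}{\rho^{(\epsilon)}}\downarrow0,\qquad \omega\triangleq|\rho^{(\epsilon)}-\rho|\to0,
\]
with $\mu$ fixed. Note that $\epsilon\le C\omega$. Define
\[
W=\ip cq,\qquad \zeta=2\sum_j\frac{c_j^2\rho_j}{\mu_j},\qquad h_*=\min_j\frac{h_j}{c_j},\qquad h^*=\max_j\frac{h_j}{c_j}.
\]
We call $W$ the \emph{workload}. Its composition $x=q/W$ lies in the simplex $\cX=\{x\ge0:\ip cx=1\}$, on which $h_*\le\ip hx\le h^*$.

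The \emph{unused capacity} of $s$ is $\ell(s)=b-\ip c{\bar s}$. With $b_m=\max_{\sigma\in\cS_m}\ip c\sigma$, it is the sum over servers of the nonnegative terms $b_m-\ip c{s^m}$. A server is \emph{full} if its term is zero. Let $\cF=\{s:\ell(s)=0\}$ be the set of full configurations. Since $c>0$, a server that has just lost a job is never full.

A \emph{routing} $a$ picks one queue for each type. Let $f_i(s,a)$ be the load sent to queue $i$ by $a$, when the load vector is $\rho$, minus the number of its jobs in service under $s$. Thus $q$ has drift $f(s,a)+O(\omega)$, and $\ip c{f(s,a)}=\ell(s)$. The workload has drift $\ell(s)-\epsilon$, and its squared jumps accrue at rate
\begin{equation}\label{eq:Gamma}
\Gamma(s)=\sum_j\frac{c_j^2}{\mu_j}\big(\rho_j^{(\epsilon)}+\bar s_j\big)=\zeta-\sum_i\frac{c_i^2}{\mu_i}f_i(s,a)+O(\omega).
\end{equation}

\begin{lem}\label{lem:control}
The convex hull of $\{f(s,a):s\in\cF,\ a\text{ a routing}\}$ is a neighborhood of $0$ in the hyperplane $\ip c\cdot=0$.
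\end{lem}
\begin{IEEEproof}
With central queues the hull is $\rho$ minus the facet, so this is our assumption. With routing, it is the Minkowski sum of $\{r\ge0:\sum_m r_{j,m}=\rho_j\ \forall j\}$ and the negative of the product of $M$ copies of the single-server facet. The point $(\rho/M,\dots,\rho/M)$ is in the relative interior of the first set and of that product. A vector orthogonal to the directions of the first set does not depend on $m$. If it is also orthogonal to the directions of the product, it is a multiple of $c$. So the two sets of directions span the hyperplane.
\end{IEEEproof}

\section{Non-Preemptive Routing and Scheduling}\label{sec:fixed}

For $\alpha\ge0$, let $\cP_\alpha$ be the set of functions $v:\cS\to\R$ such that, for all $s$,
\begin{equation}\label{eq:pot}
v(s-e_j^m)\le v(s)\ \text{ if }s_j^m>0,\qquad
\sum_{j,m}\mu_js_j^m\big[v(s)-v(s-e_j^m)\big]\le\alpha\,\ell(s).
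\end{equation}
We call these functions \emph{potentials}. Admissions cannot lower a potential, and departures can lower it only as fast as capacity is being wasted. In particular,
\begin{equation}\label{eq:flat}
v(s-e_j^m)=v(s)\qquad\text{if }s\in\cF\text{ and }s_j^m>0 .
\end{equation}
For $\alpha,\beta\geq0$, define
\begin{equation}\label{eq:K}
K(\alpha,\beta)=\sup_V\ \min_{x\in\cX,\ s\in\cF,\ a}\Big\{\ip{\nabla_xV(x,s)}{f(s,a)}+\beta\ip hx\Big\},\qquad \kappa=K(1,0),
\end{equation}
where the supremum is over functions $V$ that are smooth in $x$ and satisfy $V(x,\cdot)\in\cP_\alpha$ for every $x\in\cX$. Informally, $\kappa/W$ is the least rate at which capacity must be wasted when the workload is $W$. Let $Z$ be a gamma random variable with density
\[
g(w)\propto w^{2\kappa/\zeta}e^{-2w/\zeta},\qquad\text{so that}\quad \E Z=\zeta/2+\kappa .
\]
The main result of this section is the following.

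\begin{prop}\label{prop:main}
Consider either architecture of Section \ref{sec:model} under the heavy traffic assumption.
\begin{enumerate}
\item[(a)] There is exactly one $\gamma$ for which
\begin{equation}\label{eq:ode}
\frac\zeta2\big(w\,y(w)\big)'-w\,y(w)+K\big(y(w),w\big)=\gamma,\qquad w>0,
\end{equation}
has a bounded positive $C^1$ solution $y$. It satisfies $\gamma\ge h_*(\zeta/2+\kappa)$, and
\[
\lim_{\epsilon\downarrow0}\epsilon\,\NP=\gamma,\qquad\text{whereas}\qquad \lim_{\epsilon\downarrow0}\epsilon\,\PR=h_*\zeta/2 .
\]
\item[(b)] If $h=c$, then $\gamma=\zeta/2+\kappa$. Under the steady-state laws of any non-preemptive policies that attain this limit, $\epsilon W$ converges in distribution to $Z$.
\end{enumerate}
\end{prop}

The preemptive limit is the familiar resource pooling value, included for comparison. We first study (\ref{eq:ode}) and then carry out the three steps of Section \ref{sec:intro}.

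\subsection{The Constant $\gamma$}

Suppose that $V$ gives the value $k$ to the minimum in (\ref{eq:K}). Take a closed polygon in $\cX$ whose $n$th side is traversed with velocity $f(s_n,a_n)$, $s_n\in\cF$, and ends at $x_n$. If the circuit takes time $T$, integration along the sides gives
\begin{equation}\label{eq:cycle}
kT\le\beta\int_0^T\ip h{x(t)}\,dt+\sum_n\big[V(x_n,s_n)-V(x_n,s_{n+1})\big],
\end{equation}
with cyclic indices. By linearity, each $a_n$ may also be a mixture of routings.

\begin{lem}\label{lem:K}
$K$ is finite, nonnegative, continuous and homogeneous of degree one on $\R_+^2$. Moreover, $K(0,\beta)=h_*\beta$ and $\kappa\alpha+h_*\beta\le K(\alpha,\beta)\le\kappa\alpha+h^*\beta$.
\end{lem}
\begin{IEEEproof}
By (\ref{eq:pot}), any two values of a potential in $\cP_\alpha$ differ by at most $C\alpha$. Lemma \ref{lem:control} gives a closed polygon in $\cX$ with $T>0$. Contract it by a factor $r\in(0,1]$ towards a vertex of $\cX$ where $\ip hx=h_*$. Then (\ref{eq:cycle}) gives $K(\alpha,\beta)\le h_*\beta+C(\alpha/r+\beta r)$, while $V=0$ gives $K\ge h_*\beta$. So $K$ is finite, and at points with $\alpha=0$ it is continuous and has the stated value. Since $\cP_\alpha=\alpha\cP_1$ for $\alpha>0$, we get homogeneity and the two-sided bound, and hence continuity at points with $\beta=0$. Finally $\cP_\alpha+\cP_{\alpha'}\subset\cP_{\alpha+\alpha'}$, so $K$ is concave and thus continuous in the interior.
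\end{IEEEproof}

\begin{lem}\label{lem:ode}
Equation (\ref{eq:ode}) has a bounded positive solution for some $\gamma$. Every such $\gamma$ is at least $h_*(\zeta/2+\kappa)$. For every such $\gamma$ and every $\eta>0$, there is a smooth $y_\eta:[0,\infty)\to(0,\infty)$, equal to $h_*$ for large $w$, with
\begin{equation}\label{eq:approx}
\Big|\frac\zeta2(wy_\eta)'-wy_\eta+K(y_\eta,w)-\gamma\Big|\le\eta(1+w)\qquad\text{for all }w\geq 0.
\end{equation}
\end{lem}
\begin{IEEEproof}
For a positive function $y$, put $\hat h(w)=(K(y(w),w)-\kappa y(w))/w\in[h_*,h^*]$. Then (\ref{eq:ode}) reads $\frac\zeta2(gwy)'=(\gamma-w\hat h)g$. For bounded $y$, this is equivalent to
\begin{equation}\label{eq:int}
\gamma=\E[Z\hat h(Z)],\qquad
\frac\zeta2\,wg(w)y(w)=\int_0^w(\gamma-t\hat h(t))g(t)\,dt=\int_w^\infty(t\hat h(t)-\gamma)g(t)\,dt .
\end{equation}
This gives the lower bound on $\gamma$.

Conversely, for any continuous $\hat h:(0,\infty)\to[h_*,h^*]$, formula (\ref{eq:int}) defines a number $\gamma$ and a $C^1$ function $y$. The first integral shows that $y(0+)=\gamma/(\zeta/2+\kappa)>0$. Since $\int_w^\infty tg(t)\,dt\sim\frac\zeta2wg(w)$, the second shows that the limit points of $y$ at infinity lie between $\liminf\hat h$ and $\limsup\hat h$. So $y$ is bounded. The map $\hat h\mapsto(K(y^+,w)-\kappa y^+)/w$ sends the closed convex set of all such $\hat h$ into itself. It is continuous for locally uniform convergence, and its image is equicontinuous on compact intervals. By the Schauder--Tychonoff theorem it has a fixed point. Suppose the corresponding $y$ has a first zero $w_1$. There $\hat h(w_1)=h_*$ and $y'(w_1)\le0$, so $\gamma\le w_1h_*$. The last integral in (\ref{eq:int}) is then positive at $w_1$, a contradiction. Hence $y>0$, and $y$ solves (\ref{eq:ode}).

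Now take any bounded positive solution. As $w\to\infty$, we have $\hat h(w)=K(y/w,1)-\kappa y/w\to h_*$, so $y\to h_*$. Write (\ref{eq:ode}) as
\[
\tfrac\zeta2wy'=\gamma-(\zeta/2+\kappa)y+w(y-\hat h).
\]
It follows that $wy'\to0$ at $0$ and $y'\to0$ at infinity. Use smooth cutoffs on $[r,2r]$ and $[1/r,1/r+1]$ to replace $y$ by $y(0+)$ near $0$ and by $h_*$ near infinity. By these limits and Lemma \ref{lem:K}, the change in the left side of (\ref{eq:ode}), divided by $1+w$, tends to $0$ uniformly as $r\downarrow0$. A $C^1$-small smoothing on a compact interval then gives $y_\eta$.
\end{IEEEproof}

From now on $\gamma$ is any number as in Lemma \ref{lem:ode}. We will show that $\epsilon\,\NP\to\gamma$, which also proves that $\gamma$ is unique.

\subsection{Lower Bound}\label{sub:lower}

Fix a non-preemptive policy with finite cost and a steady-state law $\pi$. Such a law exists by tightness, and $\pi[\ip hq]$ is at most the cost by Fatou's lemma. Since $|\frac d{dt}\E W(t)|\le b$, we have $(\E W(t))^2\le2b\int_0^t\E W(u)\,du=O(t)$.

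Let $\cL^a$ be the generator of arrivals, routed by $a$, and departures, with no admissions. Suppose that $\Phi(q,s)$ has bounded increments, satisfies $|\Phi|\le C(1+W)$, and does not decrease at admissions. Dynkin's formula and $\E W(t)=o(t)$ give
\begin{equation}\label{eq:bar}
\pi\big[\min_a\cL^a\Phi\big]\le0 .
\end{equation}
The choices $\Phi=\pm W$ give $\pi[\ell]=\epsilon$. For $\Phi=-\log(1+W)$, strict convexity and the presence of arrivals give $\cL^a\Phi\ge-\ell+C^{-1}(1+W)^{-2}$. Hence, uniformly over policies,
\begin{equation}\label{eq:small}
\pi[\ell]=\epsilon,\qquad \pi\big[(1+W)^{-1}\big]\le C\sqrt\epsilon .
\end{equation}
Below we write $w=\epsilon W$ and $x=q/W$, with $x$ arbitrary if $q=0$.

\begin{lem}\label{lem:drift}
Let $y(w)\ge0$ and $V(w,x,s)$ be smooth for $w\geq0$, $x\in\cX$, and zero for large $w$. Suppose $V(w,x,\cdot)\in\cP_{y(w)}$. Put $p(w)=wy(w)$ and $G(w,x)=\min_{s\in\cF,a}\ip{\nabla_xV(w,x,s)}{f(s,a)}$. Then, as $\epsilon\downarrow0$ and uniformly over policies,
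\[
\pi\Big[\frac\zeta2p'(w)-p(w)+G(w,x)\Big]\le o(1).
\]
\end{lem}
\begin{IEEEproof}
Take $\Phi=\Phi_0+\Psi$, where
\begin{equation}\label{eq:Phi0}
\Phi_0(W)=\epsilon^{-2}\int_0^{\epsilon W}p(t)\,dt,\qquad
\Psi(q,s)=W\Big(V(w,x,s)+\frac{p'(w)}2\sum_i\frac{c_i^2}{\mu_i}x_i\Big).
\end{equation}
For fixed $\epsilon$ this function is bounded, and by (\ref{eq:pot}) it does not decrease at admissions. Taylor's formula gives
\[
\cL^a\Phi_0=Wy(w)\ell(s)-p(w)+\tfrac12p'(w)\Gamma(s)+O(\epsilon).
\]
Because of the compact support in $w$, the first and second derivatives of $\Psi$ in $q$ are $O(1)$ and $O(1/W)$, uniformly in $\epsilon$.

Suppose $s\notin\cF$. Split each departure into the change in $s$ and the change in $q$. By (\ref{eq:pot}), the changes in $s$ contribute at least $-Wy(w)\ell(s)$ to $\cL^a\Psi$. The changes in $q$ contribute $O(1)$. So $\cL^a\Phi\ge-C$.

Suppose $s\in\cF$. By (\ref{eq:flat}), the functions $\Psi(\cdot,s-e^m_j)$ and $\Psi(\cdot,s)$ coincide, so only the changes in $q$ matter. Since $\ip c{f(s,a)}=0$,
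\[
\cL^a\Psi=\ip{\nabla_xV}{f(s,a)}+\frac{p'(w)}2\sum_i\frac{c_i^2}{\mu_i}f_i(s,a)+O\Big(\omega+\frac1{1+W}\Big).
\]
By (\ref{eq:Gamma}), the middle term turns $\Gamma(s)$ into $\zeta$. As $\ell$ is bounded away from zero off $\cF$, in both cases
\[
\cL^a\Phi\ge\frac\zeta2p'(w)-p(w)+G(w,x)-C\Big(\ell(s)+\omega+\frac1{1+W}\Big).
\]
Now apply (\ref{eq:bar}) and (\ref{eq:small}).
\end{IEEEproof}

Fix $\eta>0$. By (\ref{eq:K}) and continuity, every point of $[0,\infty)$ has a neighborhood on which a single smooth $\tilde V:\cX\to\cP_1$ satisfies
\[
y_\eta(w)\ip{\nabla\tilde V(x,s)}{f(s,a)}+w\ip hx\ge K(y_\eta(w),w)-\eta(1+w)\qquad\text{for all }x,\ s\in\cF,\ a .
\]
For $w>w_0/2$, with $w_0$ large, $\tilde V=0$ will do, because $K(y_\eta(w),w)/w\to h_*$. Combine finitely many of these functions by a smooth partition of unity in $w$, and multiply by $y_\eta(w)$. This gives a function $V$ that vanishes for $w\ge w_0$.

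Let $\chi$ be a smooth cutoff, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put $y(w)=y_\eta(w)\chi(w/w_0)$. Then Lemma \ref{lem:drift} applies to $y$ and $V$, and
\[
\frac\zeta2p'(w)-p(w)+G(w,x)+w\ip hx\ge\gamma-2\eta(1+w).
\]
For $w\le w_0$, this follows from (\ref{eq:approx}). For $w\ge w_0$, we have $p\le h_*w$ and $|p'|\le C$ with $C$ independent of $w_0$, so it holds once $w_0$ is large. Since $w\ip hx=\epsilon\ip hq\geq h_*w$, we obtain
\[
(1+2\eta/h_*)\,\epsilon\,\pi[\ip hq]\ge\gamma-2\eta-o(1).
\]
Letting $\eta\downarrow0$ gives
\begin{equation}\label{eq:lower}
\liminf_{\epsilon\downarrow0}\epsilon\,\NP\ge\gamma .
\end{equation}

\subsection{From Potentials to Plans}

Let $\Lambda(s)=\sum_{j,m}\mu_js_j^m$. A \emph{plan} is a finite rooted tree. Each node has a label $(x,s)$, where the \emph{position} $x$ is in the relative interior of $\cX$ and $s\in\cS$. Each inner node makes one of three moves.
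\begin{itemize}
\item \emph{Admit:} go to $(x,s+e_j^m)$, for some $j,m$ with $s+e_j^m\in\cS$.
\item \emph{Wait}, if $s\ne0$: pay $\ell(s)/\Lambda(s)$, and go to $(x,s-e_j^m)$ with probability $\mu_js_j^m/\Lambda(s)$.
\item \emph{Hold}, if $s\in\cF$: choose a routing $a$ and a time $t$, and travel to $(x+tf(s,a),s)$ in time $t$.
\end{itemize}
Let $U$ be the expected total payment of the plan and $T$ its expected total holding time. Let $H$ be the expected integral of $\ip hx$ over the holds.

Let $x_0$ be the barycenter of $\cX$, and put $\cX_\theta=x_0+\theta(\cX-x_0)$ for $0<\theta<1$. A plan is \emph{closed} if its root and all its leaves are labeled $(x_0,0)$.

Any two labels $(x,s)$ and $(x',s')$ with $x,x'\in\cX_\theta$ are joined by a \emph{link}. This is a plan from $(x,s)$ that stays in $\cX_{(1+\theta)/2}$, has all leaves at $(x',s')$, and has depth and holding times bounded in terms of $\theta$ alone. To build it, use Lemma \ref{lem:control} to write $x'-x=\sum_kt_kf(s_k,a_k)$ with $t_k\geq 0$ and $\sum_kt_k\le C$. Go through these holds $N=N(\theta)$ times, with durations $t_k/N$. To change the configuration, wait until all servers are empty and then admit.

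\begin{lem}\label{lem:plan}
If $\alpha>0$, $\beta\ge0$ and $k>K(\alpha,\beta)$, then some closed plan has $\alpha U+\beta H<kT$.
\end{lem}
\begin{IEEEproof}
Suppose not, and fix $\theta<1$. For $x$ in the relative interior of $\cX_\theta$, let $V(x,s)$ be the infimum of $\alpha U+\beta H-kT$ over plans from $(x,s)$ that stay in that relative interior. The one-node plan gives $V\le0$. Any of these plans becomes closed if we add a link before its root and a link after each leaf. By our supposition, $V$ is therefore bounded below. A finite plan can be translated to all nearby starting points, and its value changes continuously. So $V$ is upper semicontinuous, and in particular measurable.

Putting an admit move or a wait move in front of nearly optimal plans gives
\[
V(x,s)\le V(x,s+e_j^m),\qquad
\Lambda(s)V(x,s)\le\alpha\ell(s)+\sum_{j,m}\mu_js_j^mV(x,s-e_j^m).
\]
These inequalities say exactly that $V(x,\cdot)\in\cP_\alpha$. For $s\in\cF$ and $f=f(s,a)$, a hold move that stays in the domain gives
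\[
V(x,s)\le V(x+tf,s)+\int_0^t\big(\beta\ip h{x+uf}-k\big)\,du .
\]
Convolve $V$ in $x$ with a smooth symmetric probability density of small support in the hyperplane $\ip c\cdot=0$. All three inequalities are preserved on a neighborhood of $\cX_{\theta^2}$. So the result $\hat V$ is smooth there, takes values in $\cP_\alpha$, and satisfies $\ip{\nabla\hat V}f+\beta\ip hx\ge k$. Using $\hat V(x_0+\theta^2(x-x_0),s)$ in (\ref{eq:K}) gives $K(\alpha,\beta)\ge k-C(1-\theta^2)$, with $C$ independent of $\theta$. As $\theta\uparrow1$, this contradicts $k>K(\alpha,\beta)$.
\end{IEEEproof}

\subsection{Upper Bound}\label{sub:upper}

Fix $\eta\in(0,h_*/5)$, and put $y=y_\eta$ and $p=wy$. Then $p'$ and $p''$ are bounded. By Lemma \ref{lem:plan} and continuity, every point of $[0,\infty)$ has a neighborhood on which a single closed plan satisfies
\[
y(w)U+wH<\big(K(y(w),w)+\eta(1+w)\big)T .
\]
For all large $w$, one plan with $H<(h_*+\eta/2)T$ suffices. Such a plan exists because $K(\alpha,1)\to h_*$ as $\alpha\downarrow0$. So we can choose a plan $P(w)$ for every $w\geq0$ from a finite list, each member of which has $T>0$.

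For $x\in\cX_{1/2}$, let $P(w,x)$ be a link from $(x,0)$ to $(x_0,0)$ followed by $r$ repetitions of $P(w)$. Put $C_1=\sup|p'|\cdot\max_j(c_j/\mu_j)$. If $r$ is large enough, independently of $w$ and $x$, then $P(w,x)$ satisfies
\begin{equation}\label{eq:planbound}
T\ge1,\qquad y(w)(U+b)+wH+C_1\le\big(K(y(w),w)+2\eta(1+w)\big)T .
\end{equation}
These plans have uniformly bounded depth and holding times. Their positions lie in a common compact subset of the relative interior of $\cX$.

Algorithm \ref{alg:plan} runs them in frames. It uses \emph{dummy jobs}. A dummy of type $j$ is treated like a real job, and in service it reserves resources for an independent exponential time of rate $\mu_j$. We count dummies in $q$ and $s$, which can only increase the cost.

\begin{algorithm}
\caption{\label{alg:plan}Non-Preemptive Routing and Scheduling by Plans}
Perform step 3 at time zero, and then repeat the following frame. At its start all servers are empty. Let $n=W$, $w=\epsilon n$ and $x=q/n$ at that moment.
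\begin{enumerate}
\item Leave the servers idle for one time unit.
\item Follow $P(w,x)$ to a leaf. At an admit move, start the indicated job. At a wait move, start nothing until the next departure. At a hold move $(a,t)$, for a time $nt$, route by $a$ and replace each departing job by a job of the same type on the same server. Outside holds, use any fixed routing. If a job is to be started and its queue has none waiting, create a dummy.
\item Unless $W\ge1$ and $q/W\in\cX_{1/2}$, add dummies of workload at most $C(1+W)$ to the queues so that both conditions hold.
\end{enumerate}
\end{algorithm}

Condition on the past at the start of a frame, and measure time from there. Let $\tau$ be the length of the frame, let $\Delta$ denote the change over it, and let $U,T,H$ refer to $P(w,x)$. Constants may depend on $\eta$, but not on $\epsilon$, $n$ or $x$.

\begin{lem}\label{lem:frame}
Let $\Phi_0$ be as in (\ref{eq:Phi0}) and let $\eta'=5\eta/h_*$. There is a constant $C_2$ such that, for small $\epsilon$,
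\[
\E\Big[\Delta\Phi_0+(1-\eta')\,\epsilon\int_0^\tau\ip hq\,dt\Big]+\eta\epsilon n^2\le(\gamma+4\eta)\E\tau+C_2,
\qquad \E\Delta W\ge b-\epsilon\E\tau .
\]
\end{lem}
\begin{IEEEproof}
Thanks to the dummies, the frame follows the plan with exactly the plan's branching probabilities. The time $\Theta$ spent outside holds is $1$ plus a bounded number of exponential times. So $\|\Theta\|_k\le C_k$, $\|\tau\|_k\le C_kn$ and $\E\tau=nT+\E\Theta$.

Let $x(t)$ be the position of the plan at real time $t$. Let $q^\circ(t)$ be $q(t)$ minus the backlog of all dummies created so far in the frame. Then $q^\circ$ has drift $f(s,a)+O(\omega)$, bounded jumps and bounded jump rates. By the Burkholder--Davis--Gundy inequality,
\begin{equation}\label{eq:dev}
\sup_{t\le\tau}|q^\circ(t)-nx(t)|\le C\omega n+D,\qquad \|D\|_k\le C_k\sqrt n\quad\text{for all }k .
\end{equation}
The coordinates of $x(t)$ are bounded away from zero, and $x(\tau)=x_0$. So if $n$ is large and the left side of (\ref{eq:dev}) is below a small multiple of $n$, then no queue runs out of waiting jobs and step 3 does nothing. Let $R$ be the workload of the dummies created in the frame. By Markov's inequality, $\Pr(R>0)\le C_kn^{-k}$ for all $k$ and all $n\geq1$. Also, $R$ is at most a constant times the sum of $n$ and the number of arrivals and departures, so $\|R\|_k\le C_kn$. H\"older's inequality gives $\|R\|_3\le C/n$.

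Now write
\[
\Delta W=-\epsilon\tau+X,\qquad X=\int_0^\tau\ell\,dt+N+R,
\]
where $N$ is the martingale part of $W$ at time $\tau$. We have $\E\int_0^\tau\ell\,dt=U+b$ and $\int_0^\tau\ell\,dt\le b\Theta$. This proves the second claim, and gives
\[
\E\Delta W=-wT+U+b+O(\epsilon+1/n).
\]
On every branch, the integral of $f(s,a)$ over the holds is $n(x_0-x)$. So (\ref{eq:Gamma}) gives
\[
\E N^2=\E\int_0^\tau\Gamma\,dt=\zeta nT+n\sum_i\frac{c_i^2}{\mu_i}(x-x_0)_i+O(1+\omega n).
\]
The sum is at most $\max_j(c_j/\mu_j)$ in absolute value.

Put $\cE=(1+w)(\sqrt n+\omega n)$. Since $\|\Delta W-N\|_2\le C(1+w)$ and $w=\epsilon n\le C\omega n$, we have $\E(\Delta W)^2=\E N^2+O(\cE)$. We also have $\Phi_0'(n)=ny(w)$ and $\Phi_0''(n)=p'(w)$. The remainder of the second order expansion of $\Phi_0$ is at most $C\min\{(\Delta W)^2,\epsilon|\Delta W|^3\}$. Its mean is therefore at most
\[
C\,\E\big[\epsilon^2\tau^2+\epsilon|X|^3\big]\le C(w^2+w\sqrt n)=O(\cE).
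\]
Finally, (\ref{eq:dev}) gives $\epsilon\,\E\int_0^\tau\ip hq\,dt=nwH+O(\cE)$, and $H\ge h_*T$. Combining these estimates with (\ref{eq:planbound}) and (\ref{eq:approx}),
\begin{align*}
\E\Big[\Delta\Phi_0+(1-\eta')\epsilon\int_0^\tau\ip hq\,dt\Big]
&\le n\Big[\Big(\frac\zeta2p'-p\Big)T+y(U+b)+wH+C_1-5\eta wT\Big]+C\cE\\
&\le nT\big[\gamma+3\eta(1+w)-5\eta w\big]+C\cE .
\end{align*}
For small $\epsilon$ we have $C\cE\le\eta n(1+w)+C_2$, where $C_2$ covers bounded values of $n$. The first claim follows from $1\le T\le\E\tau/n$.
\end{IEEEproof}

The function $\Phi_1=\Phi_0-(C_2/b)W$ is bounded below, because $\inf y>0$. By the second claim of Lemma \ref{lem:frame}, the first claim holds for $\Phi_1$ with right side $(\gamma+4\eta+C_2\epsilon/b)\E\tau$. For small $\epsilon$, this is at most $(\gamma+5\eta)\E\tau$.

Sum over the frames that start by time $t$. There are at most $t+1$ of them. If their initial workloads are $n_k$ and the last one ends at time $t'\geq t$, we get
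\[
(1-\eta')\,\epsilon\,\E\int_0^{t'}\ip hq\,du+\eta\epsilon\,\E\sum_kn_k^2\le(\gamma+5\eta)\E t'+C .
\]
It follows that $(\E t'-t)^2\le\E\sum_k\tau_k^2\le C\,\E\sum_kn_k^2\le C(1+\E t')/\epsilon$. Hence $\E t'/t\to1$, and the cost of the algorithm is at most $(\gamma+5\eta)/((1-\eta')\epsilon)$. As $\eta$ is arbitrary, this and (\ref{eq:lower}) show that $\epsilon\,\NP\to\gamma$.

\subsection{The Preemptive Limit and the Gamma Law}

If $V=0$, the function $\Phi$ of Lemma \ref{lem:drift} does not depend on $s$, so the lemma also holds for preemptive policies. Section \ref{sub:lower} with $V=0$ and $y_\eta\equiv h_*$ then gives $\liminf\epsilon\,\PR\ge h_*\zeta/2$. For the converse, allow plans a free move from $(x,s)$ to $(x,s-e^m_j)$. The function $V(x,\cdot)$ in the proof of Lemma \ref{lem:plan} is then constant, so it lies in $\cP_0$. That lemma therefore holds for all $k>K(0,\beta)=h_*\beta$. Section \ref{sub:upper} now applies with $h_*\beta$ in place of $K(\alpha,\beta)$, with $y\equiv h_*$, and with $\gamma=h_*\zeta/2$. This completes part (a).

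If $h=c$, then $K(\alpha,\beta)=\kappa\alpha+\beta$ by Lemma \ref{lem:K}. So $y\equiv1$ solves (\ref{eq:ode}) with $\gamma=\zeta/2+\kappa$. Let $\varphi$ be smooth, nondecreasing, and constant near $0$ and near infinity. Put
\[
p_\varphi(w)=\frac2{\zeta g(w)}\int_0^w\big(\E\varphi(Z)-\varphi(t)\big)g(t)\,dt .
\]
Then $p_\varphi$ is nonnegative and bounded, $p_\varphi(w)/w$ is smooth and bounded on $[0,\infty)$, and
\[
\tfrac\zeta2p_\varphi'-p_\varphi+\kappa p_\varphi/w=\E\varphi(Z)-\varphi(w).
\]
Apply Lemma \ref{lem:drift} with $y=\chi(w/w_0)p_\varphi(w)/w$ and $V=y\tilde V$, where $\tilde V$ attains $\kappa-\eta$ in (\ref{eq:K}). If $\epsilon\pi[W]$ is bounded, this gives
\[
\pi[\varphi(\epsilon W)]\ge\E\varphi(Z)-C(\eta+1/w_0)-o(1).
\]
So the laws of $\epsilon W$ are tight, and every limit law stochastically dominates $Z$. For policies that attain $\gamma$, the limit law has mean at most $\gamma=\E Z$, so it is the law of $Z$. This proves Proposition \ref{prop:main}.

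\section{The Price of Non-Preemption}\label{sec:price}

We now ask when $\gamma$ exceeds the preemptive constant. Call $s,s'\in\cF$ \emph{adjacent} if $s'=s-e_j^m+e_k^m$, so that one job is exchanged for one job on the same server. A \emph{class} is a connected component of $\cF$ under this relation. Call $\rho$ \emph{lossless} if it lies in the convex hull of $\{\bar s:s\in\cA\}$ for a single class $\cA$.

\begin{prop}\label{prop:price}
Consider either architecture under the heavy traffic assumption.
\begin{enumerate}
\item[(a)] If $\rho$ is lossless, then $\kappa=0$ and $\gamma=h_*\zeta/2$. Otherwise $\kappa>0$ and $\gamma>h_*\zeta/2$. The second case holds whenever $|\rho|=\sum_j\rho_j$ is not an integer.
\item[(b)] Let the servers be identical, let $\rho=M\varrho$ with $\varrho$ fixed, and let $\vartheta$ be the fractional part of $|\rho|$. Then $\vartheta(1-\vartheta)/C\le\kappa\le C$, with $C$ independent of $M$.
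\item[(c)] Let each server have $k\ge2$ cores, and let there be two types, needing one core and $k$ cores. Take $c=(1,k)$, and let $\vartheta$ be the fractional part of $\rho_1/k$. Then, for every $M$,
\[
\kappa=\vartheta(1-\vartheta)\,\frac{k^2}{\mu_1}\sum_{i=2}^k\frac1i .
\]
\end{enumerate}
\end{prop}

Unless all $c_j$ are equal, $|\rho|$ is not constant on the facet, so the second case of (a) holds at almost every point of it. For $h=c$, the limit of $\NP/\PR$ is $1+2\kappa/\zeta$. By (b), this is $1+O(1/M)$, and the order is exact when $|\rho|$ stays away from the integers. In (c), with $M=1$, $\mu_1=\mu_2$ and $\rho=(k/2,1/2)$, the limit is $1+\frac k{2(k+1)}\sum_{i=2}^k\frac1i$. This is about $2.48$ for $k=32$ and is unbounded in $k$.

\begin{IEEEproof}
(a) Suppose $\rho$ is lossless, with class $\cA$. By (\ref{eq:flat}), every potential is constant on $\cA$, so $\nabla V(x,s)$ is the same for all $s\in\cA$. Also, $0$ is a convex combination of vectors $f(s,a)$ with $s\in\cA$: in the routed case, mix the routings so that each queue receives its average service. Hence at every $x$ one of these vectors has $\ip{\nabla V}f\le0$. Taking $x$ with $\ip hx=h_*$ gives $K(\alpha,\beta)=h_*\beta$. So $\kappa=0$, and $y\equiv h_*$ solves (\ref{eq:ode}) with $\gamma=h_*\zeta/2$.

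Suppose $\rho$ is not lossless. For each class $\cA$, choose $\xi_\cA\in\R^J$ with $\ip{\xi_\cA}{\rho-\bar s}>0$ for all $s\in\cA$, scaled so that $|\ip{\xi_\cA}x|\le1/2$ on $\cX$. Put $\psi(x,s)=\ip{\xi_\cA}x$ if $s$ or some $s+e_j^m$ belongs to $\cA$, and $\psi(x,s)=0$ if there is no such class. This is well defined, since two distinct full configurations obtained by adding a job to the same $s$ are adjacent. Let
\[
V(x,s)=\theta_0\big(|s|-\cI(s\in\cF)+\psi(x,s)\big).
\]
The difference $V(x,s)-V(x,s-e_j^m)$ is zero for $s\in\cF$ and lies in $[0,2\theta_0]$ otherwise. So $V(x,\cdot)\in\cP_1$ for small $\theta_0>0$. For $s\in\cA$, we have $\ip{\nabla V}{f(s,a)}=\theta_0\ip{\xi_\cA}{\rho-\bar s}>0$. Hence $\kappa>0$, and $\gamma>h_*\zeta/2$ by Proposition \ref{prop:main}. Finally, $|s|$ is constant on a class, so $|\rho|$ is an integer if $\rho$ is lossless.

(b) Let $n(s)$ be $|s|$ plus the number of servers that are not full. A departure leaves $n(s)$ unchanged if its server was full, and lowers it by one otherwise. So
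\[
V(x,s)=\theta_0\Big(\frac1{\min_jc_j}-|x|\Big)\Big(\cI\big(n(s)>|\rho|\big)-1+\vartheta\Big)
\]
takes values in $\cP_1$ for some $\theta_0>0$ independent of $M$. For $s\in\cF$,
\[
\ip{\nabla V}{f(s,a)}=\theta_0(|s|-|\rho|)\big(\cI(|s|>|\rho|)-1+\vartheta\big)\ge\theta_0\vartheta(1-\vartheta).
\]

For the upper bound, write $\varrho=\sum_\sigma\theta_\sigma\sigma$ as a convex combination of full single-server configurations. Keep $\lfloor M\theta_\sigma\rfloor$ servers in $\sigma$. The number $M'$ of remaining servers is bounded independently of $M$. If $M'=0$, then $\rho$ is lossless. Otherwise let these servers cycle together through the configurations $\sigma$, with time fractions $(M\theta_\sigma-\lfloor M\theta_\sigma\rfloor)/M'$. Route to each queue its average service. This gives a closed polygon that moves a bounded number of coordinates at bounded speed. It therefore fits in $\cX$ with a period bounded below independently of $M$. While one server is emptied and refilled and the others are full, we have $\ell\le b_1$. So by (\ref{eq:pot}), the change lowers a potential in $\cP_1$ by at most $C$. Now (\ref{eq:cycle}) gives $\kappa\le C$.

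(c) Put $d_n=\sum_{i=1}^n(k-i)/(i\mu_1)$, so that $d\triangleq d_k=(k/\mu_1)\sum_{i=2}^k1/i$. Let $n(s)=\sum_md_{s_1^m}/d$. On $\cF$, this is the number of servers running type 1. Let $\bar x_1\in[0,1]$ be the sum of the type 1 coordinates of $x$, and put
\[
V(x,s)=d\,(1-\bar x_1)\Big(\min\big\{1,(n(s)-\lfloor\rho_1/k\rfloor)^+\big\}-1+\vartheta\Big).
\]
A server with $i\ge1$ jobs of type 1 contributes at most $k-i$ to the sum in (\ref{eq:pot}), and other servers contribute nothing. So $V(x,\cdot)\in\cP_1$. On $\cF$, the velocity of $\bar x_1$ is $\rho_1-kn(s)$. As in (b), this gives $\kappa\ge dk\vartheta(1-\vartheta)$.

If $\vartheta=0$, then $\rho$ is lossless. Otherwise, keep $\lfloor\rho_1/k\rfloor$ servers on type 1, let one server alternate between the types, and keep the rest on type 2. In the routed case, send each queue its average service and put all of $x$ at the alternating server. Let $\bar x_1$ fall from $1$ to $0$ at speed $k(1-\vartheta)$ and return at speed $k\vartheta$. The period is $1/(k\vartheta(1-\vartheta))$. By (\ref{eq:pot}), a potential in $\cP_1$ drops by at most $d$ in the change to type 2, and does not drop in the change back. So (\ref{eq:cycle}) gives $\kappa\le dk\vartheta(1-\vartheta)$.
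\end{IEEEproof}

\section{Non-Preemptive Scheduling in Large Clusters}\label{sec:large}

Proposition \ref{prop:price}(b) concerns the workload, and it lets $\epsilon\downarrow0$ before $M\to\infty$. In this section we treat every linear cost and let $M$ and $\epsilon$ vary together.

\subsection*{Note on Notation}
Here $\rho=(\lambda_j/\mu_j)_j$ is the actual load of the cluster with $M$ servers, $\epsilon=Mb_1-\ip c\rho$, and $\zeta=2\sum_jc_j^2\rho_j/\mu_j$, which is of order $M$. Constants do not depend on $M$ or $\epsilon$. We put $z_j=q_j-\rho_j/\mu_j$ and $Y=\ip cz$. Under any policy with finite cost, $\rho_j$ jobs of type $j$ are in service on average. So the time average of $\ip hz$ is the cost of the waiting jobs, which we call the \emph{waiting cost}.

\begin{prop}\label{prop:large}
Consider $M\to\infty$ identical servers with central queues. Suppose that $\rho/M$ tends to a point $\varrho$ in the relative interior of a facet $\ip c\cdot=b_1$ of the single-server capacity region, with $c>0$. Suppose also that $0<\epsilon=o(\sqrt M)$. Then the optimal preemptive and the optimal non-preemptive waiting costs both equal
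\[
(1+o(1))\,\frac{h_*\zeta}{2\epsilon},
\]
and Algorithm \ref{alg:large} attains this value.
\end{prop}

\subsection{Lower Bound}

Let $\pi$ be a steady-state law of a preemptive policy with finite cost. Inequality (\ref{eq:bar}) holds for functions of $q$ alone. The choices $\Phi=\pm q_j$ give $\pi[\bar s_j]=\rho_j$. Hence $\pi[\Gamma]=\zeta$ and $\pi[z_j]\ge0$, so the waiting cost is at least $h_*\pi[Y]$.

The number of type $j$ jobs dominates that in an $M/M/\infty$ queue. Under $\pi$, it therefore dominates a Poisson variable of mean $\rho_j$. This gives $\pi[(Y^-)^2]\le CM$.

Apply (\ref{eq:bar}) to a convex function of $Y$ with derivative $\min\{(Y+r)^+,r'\}$, and let $r'\to\infty$. Since $\ell\ge0$ and $\Gamma\le CM$, for large $r$ we get
\[
\epsilon\,\pi[(Y+r)^+]\ge\tfrac12\pi\big[\Gamma\,\cI(Y+r\ge C)\big]\ge\zeta/2-CM^2/r^2 .
\]
Take $r=M^{3/4}\epsilon^{-1/2}$, so that $\sqrt M=o(r)$ and $r=o(M/\epsilon)$. As $Y\ge(Y+r)^+-r-Y^-$, it follows that $\pi[Y]\ge(1-o(1))\zeta/(2\epsilon)$.

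\subsection{Upper Bound}

Number the types so that $h_1/c_1=h_*$. Define
\[
\delta=\Big(\frac{1+\epsilon}{\sqrt M}\Big)^{1/4}\to0,\qquad L=\frac{\sqrt M}\epsilon,\qquad A=\delta\sqrt M,\qquad R=AL .
\]
Then $L\ge\delta^{-4}$, $1+\epsilon=\delta^3A$ and $ML/R^2\le\delta^2$.

A \emph{target} is a vector $\nu$ with $\nu_j=\rho_j\pm A$ for each $j\ge2$ and $\ip c\nu=Mb_1$. There is a constant $C_3$ with $|\nu_1-\rho_1|\le C_3A$ for all targets. Since $\varrho$ is in the relative interior of the facet, every nearby point $v$ of the facet can be written as $\sum_\sigma\theta_\sigma(v)\sigma$. Here $\sigma$ runs over the full single-server configurations, and the weights are affine in $v$, bounded away from zero, and sum to one. We realize $\nu$ by putting $M\theta_\sigma(\nu/M)+O(1)$ servers in configuration $\sigma$, rounding so that the total is $M$. Then $\bar s=\nu+O(1)$. Passing from one target to another reassigns only $O(A)=o(M)$ servers.

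\begin{algorithm}
\caption{\label{alg:large}Non-Preemptive Scheduling in a Large Cluster}
At time zero, fill the servers with dummies according to some target and perform step 4. Then repeat the following frame. Except as stated in step 2, each departing job is replaced by one of the same type. A dummy is created whenever a job is needed and none is waiting.
\begin{enumerate}
\item For $j\ge2$, set $\nu_j=\rho_j+A$ if $z_j>3R$, and $\nu_j=\rho_j-A$ otherwise.
\item For each configuration $\sigma$ that must give up $k_\sigma>0$ servers, stop admissions on $2k_\sigma$ of its servers. As soon as $k_\sigma$ of these are empty, fill them with their new configurations and refill the others to $\sigma$.
\item When all reassignments are complete, keep the configuration for a time $L$.
\item Add as few dummies as possible to make $z_1\ge(C_3+1)R$, and $z_j\ge R$ for $j\ge2$.
\end{enumerate}
\end{algorithm}

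Condition on the past at the start of a frame. Unprimed quantities refer to its start and primed ones to its end. The $k$th smallest of $2k$ emptying times is at most twice their average. So the duration $\Theta$ of step 2 satisfies $\|\Theta\|_k\le C_k$ for all $k$. At all times $|\bar s-\rho|\le CA$, and $\ell=0$ outside step 2.

Let $z^\circ(t)$ be $z(t)$ minus the dummy backlog created so far in the frame. As in (\ref{eq:dev}),
\begin{equation}\label{eq:dev2}
\sup_t\big|z^\circ(t)-z-(\rho-\nu)(t-\Theta)^+\big|\le CL+D,\qquad\|D\|_k\le C_k\sqrt{ML}.
\end{equation}
Call the frame \emph{good} if the left side is at most $R/2$. Since $L=o(R)$, a frame is bad with probability at most $C_k(ML/R^2)^k$ for every $k$.

In a good frame, every $z_j(t)$ stays at or above $R/2$, which is much larger than $A$. So no queue runs out of waiting jobs. For $j\ge2$, the value before step 4 lies between $3R/2$ and $\max\{9R/2,\,z_j-R/2\}$. Thus the only dummies of a good frame are those of type 1 in step 4. In any frame, let $P$ be the workload of these dummies.

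Just after any dummy of type $j$ is created, we have $z_j(t)\le CR$, while $z_j\geq0$ at the start. So (\ref{eq:dev2}) shows that $B=C(R+D)$ bounds both the total dummy workload and $R/2+\sup_t|z(t)-z|$. Put $B_0=B\,\cI(\text{bad})$. By H\"older's inequality,
\begin{equation}\label{eq:B}
\|B\|_k\le C_kR,\qquad\|B_0\|_2\le CR(ML/R^2)^2\le C\delta^2ML/R=CA .
\end{equation}

For $j\ge2$, let $u_j=(z_j-5R)^+$ and $\tilde u_j=(u_j-R/2)^+$. By the preceding two paragraphs, $u_j'\le\tilde u_j+B_0$. Also $\tilde u_j^2\le u_j^2-R\tilde u_j$. So for large $M$,
\begin{equation}\label{eq:u}
\E(u_j')^2\le u_j^2-R\tilde u_j/2+CA^2 .
\end{equation}

Write $Y'=Y+X+P$. Here $X$ is the sum of four terms: $-\epsilon(L+\Theta)$; the unused capacity, which is at most $CA\Theta$; the remaining dummy workload, which is at most $B_0$; and a martingale term with second moment $(\zeta+O(A))(L+O(1))$. Since $\epsilon L=\sqrt M$,
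\[
\E X=-(1+O(\delta))\sqrt M,\qquad\E X^2=(1+O(\delta))\zeta L .
\]
If $P>0$, then $z_1'\le CR$. So we can choose $C_4$ such that $\hat Y=Y-C_4R$ satisfies $\hat Y'\le C\sum_{j\ge2}u_j'$ whenever $P>0$. Then
\[
(\hat Y')^2\le(\hat Y+X)^2+2\hat Y'P\le(\hat Y+X)^2+CB\sum_{j\ge2}(\tilde u_j+B_0).
\]
Let $\Phi=\hat Y^2+C_5\sum_{j\ge2}u_j^2$, with $C_5$ large. We have $Y>0$, and each of $R\sqrt M$, $AR$ and $A^2$ is at most $\delta ML$. So (\ref{eq:B}) and (\ref{eq:u}) give
\begin{equation}\label{eq:largedrift}
\E\Phi'-\Phi\le-2(1-C\delta)\sqrt M\,Y-R\sum_{j\ge2}\tilde u_j+(1+C\delta)\zeta L .
\end{equation}

Finally, $\ip hz=h_*Y+\sum_{j\ge2}(h_j-h_*c_j)z_j$. Hence
\[
\E\int_0^{L+\Theta}\ip h{z(t)}^+dt\le(L+C)\Big(h_*Y+C\sum_{j\ge2}\tilde u_j+CR\Big).
\]
Since $\epsilon L=\sqrt M=o(R)$, comparison with (\ref{eq:largedrift}) yields, with a larger $C$,
\[
(1-C\delta)\frac{2\epsilon}{h_*}\,\E\int_0^{L+\Theta}\ip h{z(t)}^+dt\le\Phi-\E\Phi'+(1+C\delta)\zeta L .
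\]
The first $\lceil t/L\rceil$ frames cover $[0,t]$. Summing over them, using $\Phi\geq0$, and letting $t\to\infty$ bounds the waiting cost by $(1+C\delta)h_*\zeta/(2\epsilon)$. This matches the lower bound and proves Proposition \ref{prop:large}.

\section{Conclusions}

For clusters with Poisson arrivals, unknown exponential durations and one bottleneck that saturates all types, we found the exact heavy traffic optimum over non-preemptive policies. This covers central queues, and routing on arrival to identical servers. In a fixed cluster, forbidding preemption costs a constant factor greater than one, unless the load can be served by one-for-one exchanges of jobs. With many identical servers and central queues, the factor tends to one whenever the spare capacity is $o(\sqrt M)$.

Both algorithms use the arrival and service rates, and we make no claim that the plans of Algorithm \ref{alg:plan} can be computed efficiently. General duration distributions, loads near a corner of the capacity region, and a version of Proposition \ref{prop:large} with routing on arrival are not covered by our results.

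\end{document}
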